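# How far can branching splitting tune itself? Exact cost and error exponents for local rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Branching splitting is efficient when the splitting numbers match the level probabilities, and loses a factor exponential in the number $n$ of levels when they do not. We determine how much of this loss the particles can recover by learning along their own lines of descent. The level probabilities are unknown and lie in $[a,b]$. Trials are run in families of fixed size $K$, each family may branch according to the outcomes of its ancestors, and the estimator is a sum of nonnegative weights. When the probabilities vary slowly, or the interval is short, we find three regimes. Below an explicit exponential budget, no such rule is uniformly consistent. Between that budget and $(b/a)^n$, the optimal error probability is exponentially small in $n$, and we compute its rate. Above $(b/a)^n$, the Chernoff bound for a fixed mean splitting number has the best possible doubly exponential rate.

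*Key words:* splitting method, cost constraint, Laplace transform, branching processes, minimax lower bound, rare event

*MSC:* 65C05, 60J80, 60F10

## 1 Introduction

### 1.1 General settings

Let $A=B_n\subset\dots\subset B_1$ be nested events, so that $\mathbb P(A)=P_1\cdots P_n$, where $P_i$ is the probability of passing level $i$ once the previous one has been reached. As in [9, 10], this probability is assumed not to depend on the entrance state. A trial at level $i$ is then a Bernoulli variable with parameter $P_i$.

In branching splitting, every success produces $R$ trials at the next level, and the particles evolve independently. Lagnoux-Renaudie [10] proved Chernoff bounds for this method when $P_i\equiv P_0$. They are very sensitive to $m=RP_0$: at a fixed cost, the exponent is of order $n^{-2}$ if $m=1$, and of order $\min(m,1/m)^n$ otherwise. That paper removes the part of the loss due to a non-integer $1/P_0$. It closes with the case where the $P_i$ are only known to lie in an interval $[a,b]$.

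In that case a fixed $R$ must be large enough when $P_i\equiv a$ and affordable when $P_i\equiv b$. The variance and cost formulas of [10] then call for a budget of exponential order $(b/a)^n$. Yet a particle which knew how the siblings of its ancestors had fared could estimate the $P_i$ and correct its splitting number. Distinct subtrees would still be independent. We show that such corrections help, that they always leave an exponential cost, and that the best possible gain can be computed.

The importance of criticality for a known model was established by Glasserman et al. [4]; see also [3, 9]. Branching according to the weight of a lineage underlies the method of Grassberger [6]. Unknown probabilities are usually handled by sharing information across the population, through resampling [1], a pilot run [11] or running averages [14].

Closest to our question, Whiteley, Lee and Heine [16] study how much interaction keeps a particle system of fixed size stable, and what goes wrong with naive parallelization. Chatterjee and Diaconis [2] identify the exponential sample size needed by a given importance sampler. Golowich et al. [5] bound from below the number of particles needed by sequential Monte Carlo. These results do not optimize over history-dependent branching rules and weights. We know of no earlier minimax cost or error exponent for that class.

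### 1.2 The results

Fix $0<a<b<1$, a precision $\alpha\in(0,1)$ and an integer $K\ge2$. Put $k=K-1$.

A *family* is a group of $K$ trials at the same level. In a *$K$-local scheme*, each family launches any number of families at the next level. This number may depend on its own outcomes, on those of its ancestors, and on auxiliary randomness. Each family of the last level receives a nonnegative weight depending on the same information, and the estimator $\widehat P$ is the sum of these weights. The cost is the number of trials. A formal definition is given in Section 2.

For $P=(P_1,\dots,P_n)$, write $\pi(P)=P_1\cdots P_n$ and
$$\operatorname{err}(P)=\mathbb P_P\big(|\widehat P-\pi(P)|\ge\alpha\,\pi(P)\big).$$
The sequence $P$ belongs to a known set $\mathcal P_n$ of one of two kinds.

**(H1) Slow variation, any interval.** $\mathcal P_n$ consists of the $P\in[a,b]^n$ with $\sum_i|P_{i+1}-P_i|\le\Delta_n$, where $b-a\le\Delta_n=o(n)$.

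**(H2) Any variation, short interval.** $\mathcal P_n=[a,b]^n$, with $K(b-a)\le1-a$ and $b(1-a)\le7a(1-b)$.

The best error probability for a budget $C$ is
$$\eta_n(C)=\inf\ \sup_{P\in\mathcal P_n}\operatorname{err}(P),$$
where the infimum runs over the $K$-local schemes whose mean cost is at most $C$ for every $P\in\mathcal P_n$.

Let $D(x\|p)=x\log\frac xp+(1-x)\log\frac{1-x}{1-p}$. For $x\in[a,b]$, define
$$q_x=\min\Big(b,\frac{1+kx}{K}\Big),\qquad c(x)=\log\frac{q_x}{a}-kD(x\|q_x),\qquad \rho(x)=kD(x\|a).$$
The function $c(\cdot)$ increases continuously from $c(a)>0$ to $c(b)=\log(b/a)$.

**Theorem 1.** *Assume (H1) or (H2), and let $\gamma>0$.*

*(i) If $\gamma<c(a)$, then $\liminf_n\eta_n(e^{\gamma n})>0$.*

*(ii) If $\gamma=c(x)$ with $a<x<b$, then*
$$\lim_{n\to\infty}-\frac1n\log\eta_n(e^{\gamma n})=\rho(x).$$

*(iii) If $\gamma>\log(b/a)$, then*
$$\lim_{n\to\infty}\frac1n\log\log\frac1{\eta_n(e^{\gamma n})}=\gamma-\log\frac ba .$$

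The lower bounds on the error require neither unbiasedness nor any moment condition on $\widehat P$. The upper bounds come from explicit unbiased rules.

**Remark 2.** The proof of (i) uses only constant sequences. The cost therefore remains exponential when all the $P_i$ are known to be equal, although a single lineage then sees $Kn$ trials with the same parameter.

**Remark 3.** Part (ii) shows that learning strictly improves on the budget $(b/a)^n$. But for every $\gamma<\log(b/a)$, the error probability stays above $e^{-O(n)}$. If one asks for a Chernoff bound whose exponent is proportional to the budget, as in [10, Proposition 1], the factor $(a/b)^n$ cannot be improved at the exponential scale, for any fixed $K$.

Under (H2) we have $q_x=b$, and the pair $\big(\rho(x),\log(b/a)-c(x)\big)$ equals $k\big(D(x\|a),D(x\|b)\big)$. This is Hoeffding's curve [8] of error exponents for testing $a$ against $b$, with $k$ observations per level.

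Section 2 describes the model. Section 3 proves the lower bounds, and Section 4 constructs the rules which match them. Section 5 gives numerical values and Section 6 concludes.

## 2 Settings of the local splitting model

A *deterministic scheme* is a finite tree of possible histories, called nodes. The root $\emptyset$ has depth $0$. A node $h$ of depth $|h|<n$ carries $R(h)\ge0$ families at level $|h|+1$. It has one child for each of these families and each outcome in $\{0,1\}^K$. Nodes of depth $n$ are called *leaves*, and a leaf $l$ has a weight $w(l)\ge0$.

Draw the outcomes of all families independently. A node is *visited* if all families on its path have the outcomes it prescribes. Then
$$\widehat P=\sum_{l\text{ visited}}w(l),\qquad \text{cost}=K\sum_{h\text{ visited},\,|h|<n}R(h).$$
In particular, the cost is at least the number of visited leaves.

A general $K$-local scheme is a deterministic scheme chosen by a random *seed*. The seed is independent of the trials, and its law does not depend on $P$. It may be shared by all families.

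Smaller families can be completed with unused trials, which multiplies the cost by at most $K$. The class thus contains the three models of [10], averages of independent fixed effort runs with $K$ particles, and splitting or roulette with preassigned weight thresholds. A cost per trial bounded away from $0$ and $\infty$ would give the same exponents.

We write $g\preceq h$ if $g$ is an ancestor of $h$ or equals $h$. Let $\mu_P(h)$ be the probability that $h$ is visited, and put $\mu_P(U)=\sum_{h\in U}\mu_P(h)$. For $i\le|h|$, let $S_i(h)$ be the number of successes in the first $i$ families on the path of $h$.

A scalar subscript denotes a constant sequence. The sequence equal to $y$ on the first $j$ levels and to $x$ afterwards is denoted by $[y,x]_j$. It belongs to $\mathcal P_n$ whenever $x,y\in[a,b]$.

Put $\lambda(p)=\log\frac p{1-p}$. For $|h|=i$ we have $\mu_y(h)=y^{S_i}(1-y)^{Ki-S_i}$, and hence
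$$\log\frac{\mu_y(h)}{\mu_x(h)}=i\Big[\log\frac yx-kD(x\|y)\Big]+\big(\lambda(y)-\lambda(x)\big)\big(S_i(h)-i(1+kx)\big).\tag{1}$$

For $x\in(a,b)$ we shall use the positive numbers
$$\sigma=\lambda(x)-\lambda(a),\qquad\tau=\lambda(q_x)-\lambda(x),\qquad t=\sigma/\tau.$$
Since
$$\frac{\partial}{\partial q}\big(\log q-kD(x\|q)\big)=\frac{1+kx-Kq}{q(1-q)},\tag{2}$$
the point $q_x$ is the unique maximizer of $\log q-kD(x\|q)$ on $(0,b]$. This gives $c(a)>0$ and $c'(x)=k\tau>0$, as announced.

We shall need the second moment method on trees, in a form similar to that of Lyons [12].

**Lemma 2.1.** *In a deterministic scheme, let $U$ be a set of nodes, none of which is an ancestor of another. Let $z:U\to[0,\infty)$ be not identically zero, and put*
$$Z=\sum_{h\in U}z(h)\mathbf 1_{\{h\text{ visited}\}},\qquad \bar z(g)=\sum_{h\in U,\ h\succeq g}z(h)\frac{\mu_P(h)}{\mu_P(g)}.$$
*Then, for $0\le s<1$,*
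$$\mathbb P_P(Z>s\,\mathbb E_PZ)\ge\frac{(1-s)^2\,\mathbb E_PZ}{(n+1)\max_g\bar z(g)}.$$

**Proof.** Condition on $h\in U$ being visited. Let $h'\ne h$ be in $U$, and let $g$ be their last common ancestor. If the two paths leave $g$ through the same family, they prescribe different outcomes, so $h'$ is not visited. Otherwise $h'$ is visited with conditional probability $\mu_P(h')/\mu_P(g)$.

Thus $\mathbb E_P(Z\mid h\text{ visited})\le\sum_{g\preceq h}\bar z(g)$, and $\mathbb E_PZ^2\le(n+1)\max\bar z\cdot\mathbb E_PZ$. The Paley–Zygmund inequality concludes. □

## 3 Lower bounds for all local schemes

**Heuristic.** Under the parameter $x$, an accurate estimator should put its weight on lineages with $1+kx$ successes per family: one success continues the line, and the other $k$ trials are ordinary. This is the size-biased picture of [13]. Under the parameter $a$, such lineages are rarer by a factor $(a/x)^ne^{-n\rho(x)}$. To have an error smaller than $e^{-n\rho(x)}$, each of them should weigh at most about $a^n$. About $(x/a)^n$ of them are then needed under $x$. By (1), their number under $q_x$ becomes $e^{nc(x)}$.

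The proof has to allow for biased estimators, whose means give no information, and for lineages which appear in large clusters. These two points are treated in Sections 3.1 and 3.2.

### 3.1 The Laplace transform of the estimator

For a deterministic scheme and a function $\xi$ from the leaves to $[0,1]$, let
$$\Phi_P(\xi)=1-\mathbb E_P\prod_{l\text{ visited}}\big(1-\xi(l)\big).$$
The next lemma changes the parameter using likelihood ratios along single lineages, whatever the size of the population.

**Lemma 3.1.** *Let $P,Q\in(0,1)^n$, and suppose that $L(h):=\mu_P(h)/\mu_Q(h)\le\Lambda$ for every node $h$, including the root. Then*
$$\Phi_P(\xi)\le\Lambda\,\Phi_Q(\xi L/\Lambda).$$

**Proof.** Let $\varphi(h)$ and $\psi(h)$ be the analogues of $\Phi_P(\xi)$ and $\Phi_Q(\xi L/\Lambda)$ for the leaves $l\succeq h$, given that $h$ is visited. We show by backward induction that $\psi(h)\ge s\varphi(h)$, where $s=L(h)/\Lambda\le1$. There is equality at the leaves.

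Let $|h|<n$. For the $j$-th family of $h$, let $y_j$ be the $P$-mean of $\varphi$ at the child it selects. By induction, the $Q$-mean of $\psi$ at that child is at least $sy_j$. Distinct families are independent, so
$$\psi(h)\ge1-\prod_j(1-sy_j)\ge s\Big(1-\prod_j(1-y_j)\Big)=s\varphi(h).$$
The second inequality holds because $s\mapsto1-\prod_j(1-sy_j)$ is concave on $[0,1]$ and vanishes at $0$. Taking $h=\emptyset$ gives the result. □

Fix $x\in(a,b)$ and $\varepsilon>0$. Let $Y_j$ be the total weight of the visited leaves $l$ such that $|S_j(l)-j(1+kx)|>\varepsilon n$.

**Lemma 3.2.** *Let $1\le j\le n$ and $0<\beta\le4\varepsilon n/k$. Define $y_\pm$ by $\lambda(y_\pm)=\lambda(x)\pm\beta/n$. If a $K$-local scheme satisfies $\operatorname{err}([y_\pm,x]_j)\le\eta$ for both signs, then*
$$1-\mathbb E_x\,e^{-Y_j/x^n}\le2e^{K\beta}\eta+4e^{-\varepsilon\beta/2}.$$

**Proof.** First let the scheme be deterministic. Fix a sign, and put $Q=[y_\pm,x]_j$ and $L=\mu_x/\mu_Q$. Each trial contributes a factor at most $e^{\beta/n}$ to $L$, so $L\le\Lambda:=e^{K\beta}$.

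Let $G$ be the set of leaves with $\pm(S_j-j(1+kx))>\varepsilon n$. Hoeffding's lemma [7] gives $D(x\|y_\pm)\le\beta^2/(8n^2)$. By (1), for $l\in G$,
$$L(l)\frac{\pi(Q)}{x^n}\le\exp\Big(\frac{k\beta^2}{8n}-\varepsilon\beta\Big)\le e^{-\varepsilon\beta/2}.$$
Take $\xi=(1-e^{-w/x^n})\mathbf 1_G\le(w/x^n)\mathbf 1_G$. On the event $\widehat P\le2\pi(Q)$, the sum of $\xi L/\Lambda$ over the visited leaves is at most $2e^{-\varepsilon\beta/2}/\Lambda$. Lemma 3.1 therefore yields
$$\Phi_x(\xi)\le e^{K\beta}\operatorname{err}(Q)+2e^{-\varepsilon\beta/2}.$$

Add the inequalities for the two signs, using the subadditivity of $u\mapsto1-e^{-u}$. For a general scheme, average the resulting inequality over the seed. □

### 3.2 The number of particles

**Proposition 3.3.** *Let $x\in(a,b)$, $\varepsilon>0$ and $\rho'>\rho(x)+\sigma\varepsilon$. Define $y_\pm$ as above with $\beta=\sqrt n$. Suppose that a deterministic scheme has error at most $\eta=e^{-n\rho'}$ at all the sequences $[a,x]_j$ and $[y_\pm,x]_j$, $0\le j\le n$. Then, for $n$ larger than a constant which does not depend on the scheme,*
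$$\mathbb P_{q_x}\Big(\mathrm{cost}\ge\frac{1-\alpha}{64}\,e^{n(c(x)-\tau\varepsilon)}\Big)\ge\frac{(1-\alpha)\,e^{-\tau\varepsilon n}}{128(n+1)}.$$

**Proof.** Call $h$ *typical* if $|S_i(h)-i(1+kx)|\le\varepsilon n$ for all $i\le|h|$. Let $w^\circ=w$ on typical leaves and $w^\circ=0$ on the others. Summing Lemma 3.2 over $j$ shows that $\sum_jY_j/x^n\to0$ in $\mathbb P_x$-probability. As $[a,x]_0$ is the constant sequence $x$, we get for large $n$
$$\mathbb P_x\Big(\sum_{l\text{ visited}}w^\circ(l)\ge\frac{1-\alpha}2x^n\Big)\ge\frac12.\tag{3}$$

*Step 1: truncated means.* For $0\le j\le n$, put
$$\pi_j=a^jx^{n-j},\qquad\theta_j(h)=4\pi_{\min(|h|,j)}.$$
Starting from the leaves, define $V_j(h)=\min\big(\theta_j(h),\widetilde V_j(h)\big)$, where
$$\widetilde V_j(h)=\begin{cases}w^\circ(h)&\text{if }|h|=n,\\[2pt] \displaystyle\sum_{g\text{ child of }h}\frac{\mu_x(g)}{\mu_x(h)}V_j(g)&\text{if }|h|<n.\end{cases}$$
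Write $V_j=V_j(\emptyset)$. A node with $V_j(h)>0$ lies on the path of a typical leaf, so it is typical.

Call $h$ *saturated* for $j$ if $V_j(h)=\theta_j(h)$. Let $U_j$ be the set of saturated nodes with no saturated strict ancestor. Let $F_j$ be the set of leaves whose path avoids $U_j$. Unfolding the recursion gives, for all $i$ and $j$,
$$V_i\le\sum_{h\in U_j}\mu_x(h)\theta_i(h)+\sum_{l\in F_j}\mu_x(l)w^\circ(l),\quad\text{with equality if }i=j.\tag{4}$$

For a leaf $l\succeq h$, define the reduced weight
$$w_{j,h}(l)=w^\circ(l)\prod_{h\preceq g\preceq l}\frac{V_j(g)}{\widetilde V_j(g)}\le w(l),$$
with $0/0=0$. By backward induction, for $g\succeq h$,
$$\sum_{l\succeq g}w_{j,h}(l)\frac{\mu_x(l)}{\mu_x(g)}\le V_j(g),\quad\text{with equality if }g=h.\tag{5}$$

On the event in (3), either $U_0$ is visited, or the visited leaves of $F_0$ have total $w^\circ$-weight at least $(1-\alpha)x^n/2$. By Markov's inequality and (4), this has probability at most $2V_0/((1-\alpha)x^n)$. Hence
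$$V_0\ge\frac{1-\alpha}4x^n.\tag{6}$$

*Step 2: lowering the truncation loses little.* Fix $j\ge1$. Let $U=\{h\in U_j:|h|\ge j\}$ and $H=[a,x]_j$. The functions $\theta_{j-1}$ and $\theta_j$ agree at depths less than $j$, so (4) gives
$$V_{j-1}-V_j\le4\pi_{j-1}\,\mu_x(U).\tag{7}$$
We bound $\mu_x(U)$ by showing that a visit to $U$ is likely to cause an error under $H$. We may assume $U\neq\emptyset$.

Apply Lemma 2.1 under $H$, with $s=0$ and $z(h)=4\pi_j\mu_x(h)/\mu_H(h)$. No strict ancestor of an element of $U$ is saturated, so
$$\bar z(g)\le\frac{\mu_x(g)}{\mu_H(g)}V_j(g).$$
For typical $g$ and $i=\min(|g|,j)$, formula (1) bounds the ratio by $(x/a)^ie^{n(\rho(x)+\sigma\varepsilon)}$. Moreover $V_j(g)\le4x^n(a/x)^i$. Thus $\max\bar z\le4x^ne^{n(\rho(x)+\sigma\varepsilon)}$, and
$$\mathbb P_H(U\text{ is visited})\ge\frac{\pi_j\,\mu_x(U)}{(n+1)\,x^ne^{n(\rho(x)+\sigma\varepsilon)}}.\tag{8}$$

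Order $U$, and condition on $h$ being its first visited element. This event does not involve the families attached to $h$ or to its descendants. Those families have parameter $x$, because $|h|\ge j$. By (5), the sum of the weights $w_{j,h}$ over the visited leaves $l\succeq h$ has conditional mean $4\pi_j$. All the corresponding values $\bar z(g)$ are at most $4\pi_j$.

Lemma 2.1, applied to this subtree with $s=1/2$, shows that $\widehat P>2\pi_j=2\pi(H)$ with conditional probability at least $1/(4(n+1))$. Since $\operatorname{err}(H)\le\eta$, inequality (8) gives
$$\pi_j\,\mu_x(U)\le4(n+1)^2\,\eta\,e^{n(\rho(x)+\sigma\varepsilon)}x^n.$$
Insert this into (7) and sum over $j$. By the choice of $\rho'$, we obtain $V_0-V_n=o(x^n)$. With (6), for large $n$,
$$V_n\ge\frac{1-\alpha}8x^n.$$

*Step 3: counting under $q=q_x$.* Apply Lemma 2.1 under $q$ to the leaves, with $z(l)=w_{n,\emptyset}(l)\mu_x(l)/\mu_q(l)$. Then $\mathbb E_qZ=V_n$. By (5) and (1),
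$$\bar z(g)\le\frac{\mu_x(g)}{\mu_q(g)}V_n(g)\le4x^n\exp\big(-|g|\,c(x)+\tau\varepsilon n\big).$$
As $c(x)>0$, we have $\max\bar z\le4x^ne^{\tau\varepsilon n}$. The event $Z>V_n/2$ therefore has at least the probability stated in the proposition.

Each leaf contributes at most $4x^ne^{-n(c(x)-\tau\varepsilon)}$ to $Z$. On that event, at least $\frac{1-\alpha}{64}e^{n(c(x)-\tau\varepsilon)}$ leaves are visited. □

### 3.3 Confidence intervals

We now prove the lower bounds on $\eta_n$ in Theorem 1.

**Part (i).** Let $\gamma<c(a)$. Choose $x>a$ close to $a$, and then $\varepsilon$ small, so that
$$\gamma':=\log(q_x/x)-kD(x\|q_x)-\tau\varepsilon>\gamma.$$
Suppose that, along a subsequence, some schemes with budget $e^{\gamma n}$ have maximal error tending to $0$. In Lemma 3.2 with $j=n$, let $n\to\infty$ and then $\beta\to\infty$. This gives $Y_n/x^n\to0$ in $\mathbb P_x$-probability.

On the other hand, $\widehat P>(1-\alpha)x^n$ with probability tending to $1$. So the mean number under $x$ of visited leaves with $|S_n-n(1+kx)|\le\varepsilon n$ is eventually at least $1/2$. By (1), their mean number under $q_x$ is at least $e^{\gamma'n}/2$, which exceeds the budget. □

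**Part (ii).** Let $\gamma=c(x_0)$ with $x_0\in(a,b)$. Suppose that, along a subsequence, some schemes with this budget have maximal error at most $e^{-n\rho''}$, where $\rho''>\rho(x_0)$. Choose $x\in(x_0,b)$, $\varepsilon$ and $\rho'$ such that
$$\rho(x)+\sigma\varepsilon<\rho'<\rho'',\qquad c(x)-2\tau\varepsilon>\gamma.$$
Proposition 3.3 involves at most $3n+1$ sequences. By Markov's inequality, there is a value of the seed for which the sum of the errors at these sequences is at most $3(3n+1)e^{-n\rho''}$, and the mean cost under $q_x$ is at most $3e^{\gamma n}$.

For large $n$ the proposition applies to this deterministic scheme. It gives a mean cost at least $e^{n(c(x)-2\tau\varepsilon)-o(n)}$, a contradiction. □

**Remark 4.** This bound does not rely on very rare, very expensive runs. It still holds if the constraint on the mean cost is dropped and the event $\{\text{cost}>e^{\gamma n}\}$ is counted as an error. Indeed, add $q_x$ to the list of sequences when choosing the seed, and take $\tau\varepsilon<\rho'$.

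**Part (iii).** Let $n$ be so large that $(1-\alpha)b^n\ge2a^n$. Consider a scheme with budget $C$ and $\operatorname{err}(b)\le1/4$. Under $b$, with probability at least $1/2$, it visits at most $4C$ leaves, of total weight at least $(1-\alpha)b^n$. Hence the seeds for which such an outcome exists have probability at least $1/2$.

Fix such a seed and such an outcome. Keep the
$$r=\Big\lceil\frac{8C(a/b)^n}{1-\alpha}\Big\rceil$$
heaviest visited leaves, or all of them if there are fewer. Their total weight is at least $2a^n$. They are all visited as soon as at most $Knr$ trials take prescribed values. Therefore $\operatorname{err}(a)\ge\frac12\min(a,1-a)^{Knr}$. Taking the other schemes into account,
$$\eta_n(C)\ge\tfrac14\min(a,1-a)^{Knr}.$$
With $C=e^{\gamma n}$, this is the required bound. □

## 4 Three splitting rules

### 4.1 The common model

Choose a block length $T$ and a function $\omega:\{0,\dots,kT\}\to(0,\infty)$. Divide the levels into consecutive blocks of length $T$, and start $N$ *lines* of weight $1/N$.

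Inside a block, a line runs one family per level, and dies if a family has no success. Suppose it obtains $s_1,\dots,s_T\ge1$ successes. Put
$$J=\sum_i(s_i-1),\qquad R=\frac1{\omega(J)}\prod_i\frac{s_i}K.$$
The line is replaced by $\lfloor R\rfloor$ or $\lfloor R\rfloor+1$ lines, with mean $R$. The rounding is independent for each line, as in the model Random1 of [10]. Each new line has the old weight multiplied by $\omega(J)$.

In a final incomplete block there is no splitting, and the weight is multiplied by $\prod_i(s_i/K)$. The estimator is the total final weight. This is a $K$-local scheme.

For a block $I$, let $P_I=\prod_{i\in I}P_i$, and let $J_I$ be a sum of independent $\mathrm{Bin}(k,P_i)$ variables, $i\in I$. The identity $\frac sK\binom Ks=\binom k{s-1}$ gives, for every function $f$,
$$\mathbb E\Big[f(J)\prod_{i\in I}\frac{s_i}K\Big]=P_I\,\mathbb Ef(J_I).$$

Let $v$ denote the weight of a line divided by the product of the $P_i$ over the levels it has passed. By the last identity, $W=\sum v$ is a martingale at the block boundaries, so $\widehat P$ is unbiased. Across a complete block, the mean number of lines and $\mathbb E\sum v^{1+t}$ are multiplied respectively by
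$$u_I=P_I\,\mathbb E\,\omega(J_I)^{-1},\qquad d_I=\mathbb E\big(\omega(J_I)/P_I\big)^t.$$

**Lemma 4.1.** *Let $B=(1+\max\omega)/a^T$. For $P\in[a,b]^n$ and $\delta>0$,*
$$\operatorname{err}(P)\le\mathbb P_P(v>\delta\text{ for some line starting a block})+2\exp\Big(-\frac{\alpha^2}{B^2n\delta}\Big).\tag{9}$$

**Proof.** Stop at the first boundary at which some $v$ exceeds $\delta$ or $|W-1|\ge\alpha$. Before that time, $\sum v^2\le2\delta$.

Given the past, the lines make independent contributions to the next value of $W$, with mean $v$ and range contained in $[0,Bv]$. By Hoeffding's lemma, the conditional Laplace transform of the increment at $s\in\mathbb R$ is at most $\exp(s^2B^2\delta/4)$. There are at most $n$ increments. Chernoff's bound for the stopped martingale gives (9). □

**Corollary 4.2.** *Fix $x\in(a,b)$, $T$, $\omega$ and $\varepsilon\ge0$. Suppose that, uniformly over $P\in\mathcal P_n$ and over initial runs of complete blocks, including the empty run,*
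$$\prod u_I\le e^{o(n)},\qquad\prod d_I\le e^{n(tc(x)-\rho(x)+\varepsilon)+o(n)}.\tag{10}$$
*Then $\eta_n(e^{nc(x)})\le e^{-n(\rho(x)-\varepsilon)+o(n)}$.*

**Proof.** The mean cost is at most $KnNe^{o(n)}$, so the budget allows $N=e^{nc(x)-o(n)}$. Take $\delta=n^{-3}$. By Markov's inequality, the first term of (9) is at most
$$n\,\delta^{-1-t}N^{-t}e^{n(tc(x)-\rho(x)+\varepsilon)+o(n)}.$$
The second term equals $2e^{-\alpha^2n^2/B^2}$. □

The following inequality will be used to check (10).

**Lemma 4.3.** *For $x\in(a,b)$, $p,q\in[a,b]$ and $y\in[0,1]$,*
$$t\Big[\log\frac qp-kD(y\|q)\Big]-kD(y\|p)\le tc(x)-\rho(x).$$
*In particular, $tc(x)-\rho(x)\ge0$.*

**Proof.** The divergence is jointly convex and $D(0\|0)=0$. Multiplying $p$, $q$ and $y$ by $a/p\le1$ therefore does not decrease the left side. So it suffices to take $p=a$ and $(y,q)\in[0,1]\times(0,b]$.

The left side is then concave in $(y,q)$. At $(x,q_x)$, its derivative in $y$ is $k(t\tau-\sigma)=0$. By (2), its derivative in $q$ is zero if $q_x<b$, and nonnegative if $q_x=b$. This point is thus a maximum. For the last assertion, take $p=q=y$. □

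### 4.2 First model: a fixed mean splitting number

Take $T=1$ and $\omega\equiv b$, so that each success produces $1/b$ trials on average. This is the model Random1 of [10], tuned for the value $b$ and run in families.

Here $u_I=P_i/b\le1$, so $N=\lfloor C/(Kn)\rfloor$ respects the budget $C$. Every $v$ is at most $\delta=(b/a)^n/N$. By (9), for all $P\in[a,b]^n$,
$$\operatorname{err}(P)\le2\exp\Big(-\frac{\alpha^2N(a/b)^n}{B^2n}\Big).$$
This completes the proof of Theorem 1(iii). □

### 4.3 Second model: estimating on blocks

Assume (H1). Define
$$F(y)=\max_{q\in[a,b]}\big[\log q-kD(y\|q)\big],\qquad\omega(J)=(kT+1)\exp\Big(T\,F\Big(\frac J{kT}\Big)\Big).$$
This choice protects the budget against the most expensive parameter for the observed outcomes, in the spirit of Shtarkov's normalized maximum likelihood [15]. It depends neither on $x$ nor on $\alpha$.

Suppose first that $P_i=p$ throughout a block. The ratio $J_I/(kT)$ has $kT+1$ possible values $y$, each of probability at most $e^{-kTD(y\|p)}$. The definition of $F$ and Lemma 4.3 give
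$$u_I\le1,\qquad d_I\le(kT+1)^{1+t}\,e^{T(tc(x)-\rho(x))}.$$

In general, let $p$ be the first parameter of the block, and let $\Delta_I$ be the variation of $P$ inside it. Put $a_*=\min(a,1-b)$. The ratios $P_i/p$ and $(1-P_i)/(1-p)$ lie between $e^{-\Delta_I/a_*}$ and $e^{\Delta_I/a_*}$. Both bounds therefore hold with an extra factor $\exp\big((K+t)T\Delta_I/a_*\big)$.

Since $\sum_I\Delta_I=o(n)$ and $tc(x)-\rho(x)\ge0$, condition (10) holds with
$$\varepsilon=\frac{(1+t)\log(kT+1)}T.$$
Apply Corollary 4.2 and let $T\to\infty$. This proves Theorem 1(ii) under (H1). □

### 4.4 Third model: correcting at each level

Assume (H2). Then $Kb\le1+ka$, so $q_x=b$. Also $k(b-a)\le1-b$ and $\sigma+\tau\le\log7<2$. Take $T=1$ and
$$\omega(J)=b\,(1-b+be^{-\tau})^k\,e^{\tau J}.$$
Thus each additional successful sibling reduces the mean offspring of a success by the factor $e^{-\tau}$.

*The cost.* At a level with parameter $p$,
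$$u_I=\frac{p\,(1-p+pe^{-\tau})^k}{b\,(1-b+be^{-\tau})^k}.$$
The logarithm of this expression is concave in $p$. Its derivative at $b$ is $(1+kx-Kb)/(b(1-b))\ge0$. Hence $u_I\le1$ on $[a,b]$.

*The weights.* Since $t\tau=\sigma$,
$$\log d_I=G(p):=t\log\frac bp+tk\log(1-b+be^{-\tau})+k\log(1-p+pe^\sigma).$$
The identities
$$\log(1-b+be^{-\tau})=-\tau x-D(x\|b),\qquad\log(1-a+ae^\sigma)=\sigma x-D(x\|a)$$
give $G(a)=tc(x)-\rho(x)$. As $G$ is convex in $\log p$, its maximum on $[a,b]$ is attained at an endpoint.

To compare the endpoints, note that
$$\log\frac ba\ge(1-b)\int_a^b\frac{dp}{p(1-p)}=(1-b)(\sigma+\tau).$$
Consequently,
$$G(b)-G(a)\le k(b-a)(e^\sigma-1)-t\log\frac ba\le(1-b)\Big(e^\sigma-1-\sigma-\frac{\sigma^2}\tau\Big).$$
From $j!\ge2^{j-1}$ we get $e^\sigma-1-\sigma\le\sigma^2/(2-\sigma)\le\sigma^2/\tau$. So $G\le G(a)$ on $[a,b]$.

Since $G(a)\ge0$, condition (10) holds with $\varepsilon=0$ for all $P\in[a,b]^n$. Corollary 4.2 completes the proof of Theorem 1. □

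## 5 Numerical illustration

Take $[a,b]=[1/5,1/4]$, so that the ideal splitting number is only known to lie between $4$ and $5$. Then $\log(b/a)\approx0.2231$, and (H2) holds for $K\le16$. The last row of Table 1 refers to (H1).

| $K$ | Budget exponent $c(a)$ needed for consistency | Error exponent $\rho(b)$ approached as $\gamma\uparrow\log(b/a)$ |
|---|---|---|
| 2 | 0.2161 | 0.0074 |
| 5 | 0.1951 | 0.0295 |
| 16 | 0.1181 | 0.1107 |
| 100 | 0.0198 | 0.7308 |

*Table 1. Values of the exponents of Theorem 1.*

The case $K=5$ corresponds to a particle which sees the siblings of all its ancestors, with at most five subtrials per success. No use of this information can lower the cost exponent by as much as 13%.

## 6 Conclusion

For a known level probability, random rounding removes the exponential loss caused by a non-integer splitting number [10]. The loss caused by an unknown probability persists for every local rule with bounded families. Under (H1) or (H2), Theorem 1 gives the exact part of it that learning can recover, at each exponential confidence level. For Chernoff bounds with an exponent proportional to the budget, learning recovers nothing at the exponential scale.

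The lower bounds depend on the two features of the model: decisions follow lines of descent with $K$ fixed, and nonnegative weights are summed. They do not cover a large common pilot run, or an estimator which pools the success counts level by level. For instance, fixed effort splitting with $K$ of order $n$ has bounded relative variance at a cost of order $n^2$.

For arbitrary sequences in an interval which does not satisfy (H2), our proofs still give parts (i) and (iii), and the lower bound on the error in part (ii). We have not determined whether that bound, or the threshold $c(a)$, is attained in this case.
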